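# DUALIZATION OF SUBGRADIENTS WITHOUT CONVEX HULLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x,w)$ be lower semicontinuous and convex in $w$, and let $g(x,y)$ be its conjugate in $w$. Assume that the epigraph of $g(x,\cdot)$ is inner semicontinuous in $x$, as it is when $f$ grows superlinearly in $w$, locally uniformly in $x$. The homological subgradients of $f$ and $g$ are shown to correspond exactly at conjugate points, with no convex hull and no Lipschitz or horizon condition. If $f$ is also semialgebraic and strictly convex in $w$, the basic (limiting) subgradients of $f$ and $-g$ correspond exactly as well. The known convexified dualization formula follows, and applications are given to multiplier rules and Hamiltonian conditions.

**Keywords.** Subgradients, partial conjugation, microsupport, semialgebraic functions, Euler–Lagrange condition, Hamiltonian condition.

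## 1. Introduction

A first-order optimality condition can often be written either for a given function or for its Legendre–Fenchel transform in some of the variables. The Euler–Lagrange and Hamiltonian equations are the standard pair. For smooth data, passing from one to the other just rearranges the components of a gradient. For nonsmooth data, the general results either run in one direction or compare convex hulls, and information is lost. This paper shows how to avoid that loss.

Throughout, $X\subset\mathbb R^n$ is open, $f:X\times\mathbb R^m\to(-\infty,\infty]$ is lower semicontinuous (lsc) and convex in its second argument, and

$$g(x,y)=\sup_w\{\langle y,w\rangle-f(x,w)\},\qquad f(x,w)=\sup_y\{\langle y,w\rangle-g(x,y)\}.\tag{1.1}$$

The points $(x,w)$ and $(x,y)$ are *conjugate* when they satisfy the equivalent conditions

$$y\in\partial_wf(x,w),\qquad w\in\partial_yg(x,y),\qquad g(x,y)=\langle y,w\rangle-f(x,w)\in\mathbb R.\tag{1.2}$$

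We write $\partial$, $\partial^\infty$ and $\overline\partial$ for basic, horizon and Clarke subgradients. Our starting point is the following result, which is local in $x$.

**Theorem 1.1** (Rockafellar [1, Thm. 3.1]). *One always has*

$$(z,-w)\in\partial(-g)(x,y)\quad\Longrightarrow\quad(z,y)\in\partial f(x,w),\ \ y\in\partial_wf(x,w).\tag{1.3}$$

Equivalences were obtained in [1] for smooth functions and for certain composites of convex functions with smooth mappings. A much more general symmetric relation came later, at the price of convexification. Call $f$ *epi-continuous* if $f(x,\cdot)$ is proper for every $x\in X$ and its epigraph depends continuously on $x$.

**Theorem 1.2** (Rockafellar [2]). *Suppose that $f$ is epi-continuous, $f(x,w)$ is finite, and*

$$(z,0)\in\partial^\infty f(x,w)\quad\Longrightarrow\quad z=0.\tag{1.4}$$

*Then for every $y$,*

$$\operatorname{con}\{z\mid(z,y)\in\partial f(x,w)\}=\operatorname{con}\{z\mid(-z,w)\in\partial g(x,y)\}.\tag{1.5}$$

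Ioffe [3] and Bessis, Ledyaev and Vinter [4] gave other proofs and versions under weaker hypotheses; see also [5, Chap. 11]. The convex hull remains in these results, and it cannot simply be deleted. In Example 5.2 the set of pairs $(-z,w)$ described by the right side of (1.3) differs from each of $\partial g(x,y)$, $-\partial(-g)(x,y)$ and $\overline\partial g(x,y)$.

We prove two exact equivalences. Both assume that $\operatorname{epi}g(x,\cdot)$ is inner semicontinuous in $x$, that is,

$$\text{for all }y\text{ and }x^\nu\to x\in X\text{ there exist }y^\nu\to y\text{ with }\limsup_\nu g(x^\nu,y^\nu)\le g(x,y).\tag{1.6}$$

This is one half of the epi-continuity of $g$. It also follows from locally uniform superlinear growth of $f$ in $w$ (Proposition 3.3), and it cannot be omitted (Example 5.4).

The first result, Theorem 3.1, uses the homological subdifferential $D$ of Vichery [6], which for Lipschitz functions lies between $\partial$ and $\overline\partial$. Under (1.6) alone,

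$$(-z,w)\in Dg(x,y)\quad\Longleftrightarrow\quad(z,y)\in Df(x,w),\ \ y\in\partial_wf(x,w).$$

We recover Theorem 1.2 from this by taking convex hulls. The equivalence is strictly finer than (1.5), and it persists in cases where (1.5) is false.

The second result, Theorem 3.4, keeps to basic subgradients. It says that under (1.6) the implication (1.3) can be reversed when $f$ is semialgebraic and strictly convex in $w$.

The main tool for Theorem 3.1 is the theorem of Kashiwara and Schapira [7] on the microsupport of a Fourier–Sato transform. The kinship of that transform with the Legendre transform is known. Building on Tamarkin [8], Vichery [6, App. A] describes the homological subdifferential through an extended Legendre transform, which is a sheaf rather than a function. The link with the conjugate of a single convex function appears in [9, §5.4]. The step added here is to relate the transform to the actual conjugate for a family of convex functions depending only semicontinuously on a parameter. The epigraph of $g$ need not even be locally closed.

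## 2. Background on Subgradients and Microsupports

For proximal, regular, basic and horizon subgradients we follow [1, §2] and [5, Chap. 8]. In particular, a regular subgradient of $h$ at $x$ is a vector $z$ with $h(x')\ge h(x)+\langle z,x'-x\rangle+o(|x'-x|)$. For lsc $h$, the limits of proximal subgradients at points $x^\nu\to x$ with $h(x^\nu)\to h(x)$ make up $\partial h(x)$, and so do the corresponding limits of regular subgradients. As in [1], a function that is not lsc has the subgradients of its lsc hull where the two agree, and none elsewhere.

Fix a field $\mathbf k$, and let $H^*$ denote Čech cohomology with coefficients in $\mathbf k$. Let $E$ be any subset of an open set $M\subset\mathbb R^N$. A point $p\in M$ is *critical* on $E$ for a $\mathcal C^1$ function $\varphi$ if the restriction map

$$\varinjlim_{U\ni p}H^*(E\cap U)\longrightarrow\varinjlim_{U\ni p}H^*\big(E\cap U\cap\{\varphi<\varphi(p)\}\big)$$

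is not bijective, where $U$ runs through open neighborhoods of $p$. Let $\Lambda(E)$ be the closure in $M\times\mathbb R^N$ of the set of all resulting pairs $(p,\nabla\varphi(p))$. It lies over the closure of $E$. For an extended-real-valued function $h$ that is finite at $x$, put

$$Dh(x)=\big\{z\ \big|\ \big((x,h(x)),(-z,1)\big)\in\Lambda(\operatorname{epi}h)\big\},\tag{2.1}$$

and put $Dh(x)=\emptyset$ where $h$ is infinite. For continuous $h$ this is the subdifferential of [6].

**Proposition 2.1.**

(a) *The set $Dh(x)$ depends only on $h$ near $x$, and $D(h+\psi)(x)=Dh(x)+\nabla\psi(x)$ for $\psi\in\mathcal C^1$.*

(b) *Let $V\subset M$ be open, and suppose that for some $d$ and $\delta>0$ one has $p+td\in E$ whenever $p\in E\cap V$ and $0\le t\le\delta$. Then $\langle\xi,d\rangle\ge0$ for all $(p,\xi)\in\Lambda(E)$ with $p\in V$.*

(c) *Let $h$ be lsc and finite at $x$. Let $P_\varepsilon$ consist of the proximal subgradients of $h$ at points $x'$ with $|x'-x|<\varepsilon$ and $|h(x')-h(x)|<\varepsilon$. Then*

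$$\partial h(x)\subset Dh(x)\subset\operatorname{cl}\operatorname{con}P_\varepsilon\quad\text{for every }\varepsilon>0.$$

**Proof.** Part (a) holds because the definition of $\Lambda$ is local and invariant under $\mathcal C^1$ changes of coordinates.

For (b), let $p\in V$ and $\langle\nabla\varphi(p),d\rangle<0$. Consider the cylinders
$$U=\{p+u+td\mid u\perp d,\ |u|<\rho,\ |t|<\tau\},$$
with $\tau$ small and $\rho$ so small that $\varphi<\varphi(p)$ on the part $U'$ where $t\ge\tau/2$. They form a neighborhood base at $p$, and $\varphi$ decreases along $d$ in them. Moving $t$ linearly to $\max\{t,\tau/2\}$ is a deformation retraction of both $E\cap U$ and $E\cap U\cap\{\varphi<\varphi(p)\}$ onto $E\cap U'$. Hence $p$ is not critical.

For (c), let $E=\operatorname{epi}h$. A proximal subgradient $z$ at $x'$ supplies a quadratic $\varphi$ that has gradient $(-z,1)$ at $(x',h(x'))$ and a local minimum on $E$ there. That point is critical, as one sees in degree $0$. Taking limits gives the first inclusion.

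If $\bar z\notin\operatorname{cl}\operatorname{con}P_\varepsilon$, choose $d=(e,c)$ with $\langle z,e\rangle\le c<\langle\bar z,e\rangle$ for all $z\in P_\varepsilon$. Near $(x,h(x))$, every nonzero proximal normal to $E$ is a limit of positive multiples of vectors $(z,-1)$ with $z\in P_\varepsilon$ [1, (2.3)]. Here we use that a proximal normal at $(x',\alpha)\in E$ is also one at $(x',h(x'))$. All these normals therefore have nonpositive inner product with $d$. For $p\in E$ near $(x,h(x))$, the function $\rho(t)=\operatorname{dist}^2(p+td,E)$ then satisfies
$$\rho(t+s)\le\rho(t)+s^2|d|^2$$
for small $s,t\ge0$. So $\rho$ is nonincreasing, and it vanishes. Part (b) applies, and $\langle(-\bar z,1),d\rangle<0$ gives $\bar z\notin Dh(x)$. □

For Lipschitz $h$, part (c) gives the inclusions $\partial h\subset Dh\subset\overline\partial h$ of [6, Thm. 3.20].

We now recall what is needed from [7]. The microsupport $\operatorname{SS}(F)$ of a bounded complex $F$ of sheaves of $\mathbf k$-vector spaces is the closure of the set of pairs $(p,\nabla\varphi(p))$ with $(R\Gamma_{\{\varphi\ge\varphi(p)\}}F)_p\ne0$. For locally closed $Z$, the constant sheaf on $Z$ extended by zero is written $\mathbf k_Z$. Sums and signs below act on covectors over a common base point. The dual of a cone $\gamma$ is $\gamma^*=\{\xi\mid\langle\xi,v\rangle\ge0\ \text{for all }v\in\gamma\}$.

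**(S1)** [7, §§5.1, 5.3] In a distinguished triangle, each microsupport lies in the union of the other two. The covectors of $\operatorname{SS}(\mathbf k_M)$ are zero. For a closed convex cone $\gamma$, those of $\operatorname{SS}(\mathbf k_\gamma)$ lie in $\gamma^*$. For an open half-space $\{\langle\cdot,\xi\rangle>c\}$ they are nonpositive multiples of $\xi$.

**(S2)** [7, Prop. 5.4.5] For a submersion $\sigma$,
$$\operatorname{SS}(\sigma^{-1}F)=\{(p,\nabla\sigma(p)^*\xi)\mid(\sigma(p),\xi)\in\operatorname{SS}(F)\}.$$

**(S3)** [7, Prop. 5.4.14] One has $\operatorname{SS}(F\otimes G)\subset\operatorname{SS}(F)+\operatorname{SS}(G)$ if $\operatorname{SS}(F)$ and $-\operatorname{SS}(G)$ share no nonzero covector. One has $\operatorname{SS}(R\mathcal Hom(F,G))\subset\operatorname{SS}(G)-\operatorname{SS}(F)$ if $\operatorname{SS}(F)$ and $\operatorname{SS}(G)$ share none.

**(S4)** [7, Cor. 5.4.19] If $F$ has compact support and some fixed $\xi\neq0$ never occurs as a covector of $\operatorname{SS}(F)$, then $R\Gamma(M;F)=0$.

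**(S5)** [7, Prop. 5.1.1] Let $\xi\neq0$, let $\gamma$ be a closed convex cone with $\langle v,\xi\rangle<0$ on $\gamma\setminus\{0\}$, and let $\varepsilon>0$ be small. If $R\Gamma_c(\Sigma;F)=0$ for all the caps

$$\Sigma=(p'+\gamma)\cap\{\langle\cdot-p,\xi\rangle>-\varepsilon\},\qquad p'\text{ near }p,\tag{2.2}$$

then $(p,\xi)\notin\operatorname{SS}(F)$.

**(S6)** [7, §3.7, Thm. 5.5.5] Let $F$ on $X\times\mathbb R^d$ be conic, meaning that its cohomology sheaves are locally constant on the open rays of $\mathbb R^d$. Let $\pi_1$ and $\pi_2$ send $(x,a,b)$ to $(x,a)$ and $(x,b)$. The Fourier–Sato transform $F^\wedge=R\pi_{2*}R\Gamma_{\{\langle a,b\rangle\ge0\}}\pi_1^{-1}F$ satisfies

$$\big((x,a),(\zeta,b)\big)\in\operatorname{SS}(F)\iff\big((x,b),(\zeta,-a)\big)\in\operatorname{SS}(F^\wedge).$$

For an arbitrary subset $E$ with inclusion $i:E\to M$, let $K_E=Ri_*\mathbf k$. The cohomology of $K_E$ over an open set $U$ is $H^*(E\cap U)$, which vanishes in degrees above $N$. Thus $K_E$ is bounded and

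$$\Lambda(E)=\operatorname{SS}(K_E).$$

If $E$ is closed, then $K_E=\mathbf k_E$. For a submersion $\sigma$, the natural morphism

$$\sigma^{-1}K_E\longrightarrow K_{\sigma^{-1}(E)}\tag{2.3}$$

is an isomorphism. Indeed, $\sigma$ is locally a projection, and taking a product with a ball does not change cohomology.

The next proposition contains a form of Alexander duality (compare [6, Lemma 4.12] and [10, Lemmas 3.2, 3.3]) and a case of Vichery's approximation theorem [6, Prop. 4.4]. One argument gives both.

**Proposition 2.2.**

(a) *If $Z$ is closed in $M$ and $\xi\ne0$, then $(p,\xi)\in\Lambda(Z)$ if and only if $(p,-\xi)\in\Lambda(M\setminus Z)$.*

(b) *If $\mathcal C^1$ functions $h^\nu$ converge uniformly to $h$ near $x$, and $z\in Dh(x)$, then $\nabla h^\nu(x^\nu)\to z$ for some $x^\nu\to x$.*

**Proof.** Let $F_Z=R\mathcal Hom(\mathbf k_Z,\mathbf k_M)$. The triangle $F_Z\to\mathbf k_M\to K_{M\setminus Z}$ shows that $\operatorname{SS}(F_Z)$ and $\Lambda(M\setminus Z)$ have the same nonzero covectors. By (S3),

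$$\operatorname{SS}(F_Z)\subset-\Lambda(Z).\tag{2.4}$$

This proves one implication in (a).

Suppose now that $(p,-\xi)\notin\operatorname{SS}(F_Z)$. There are an open ball $V$ about $p$ and a pointed closed convex cone $\Gamma$ with $-\xi\in\operatorname{int}\Gamma$ such that

$$\operatorname{SS}(F_Z)\cap\big(V\times(\Gamma\setminus\{0\})\big)=\emptyset.\tag{2.5}$$

Take $\gamma=\Gamma^*$, and take $\varepsilon$ so small that the caps (2.2) have compact closure in $V$. By (S1) and (S3), the covectors of $\operatorname{SS}(\mathbf k_\Sigma)$ lie in $\Gamma$. The complex $Q=R\mathcal Hom(\mathbf k_\Sigma,F_Z)$ has compact support. If $-\xi$ were a covector of $\operatorname{SS}(Q)$, then (S3) would give a covector of $\operatorname{SS}(F_Z)$ over $V$ lying in $-\xi+\Gamma\subset\Gamma\setminus\{0\}$, contrary to (2.5). Hence $R\Gamma(M;Q)=0$ by (S4).

On the other hand, $R\Gamma(M;Q)=R\mathrm{Hom}(\mathbf k_{\Sigma\cap Z},\mathbf k_M)$. By Poincaré–Verdier duality this is, up to a shift, the dual of $R\Gamma_c(\Sigma\cap Z;\mathbf k)$. Therefore

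$$H_c^*(\Sigma\cap Z)=0,\tag{2.6}$$

and (S5) gives $(p,\xi)\notin\Lambda(Z)$.

If (b) fails, then along a subsequence the graphs of $\nabla h^\nu$ avoid a fixed neighborhood of $(x,z)$. After thinning the sequence and adding constants, we may assume that $h^\nu$ increases to $h$. Put $Z^\nu=\operatorname{epi}h^\nu$, $p=(x,h(x))$ and $\xi=(-z,1)$. By Proposition 2.1(b), the covectors of $\Lambda(Z^\nu)$ are nonnegative multiples of $(-\nabla h^\nu,1)$. By (2.4), condition (2.5) then holds for all $Z^\nu$ with the same $V$ and $\Gamma$. So (2.6) holds for all $Z^\nu$ with the same caps. By continuity of Čech cohomology it holds for $\bigcap Z^\nu=\operatorname{epi}h$, and (S5) contradicts $z\in Dh(x)$. □

## 3. Exact Dualization Theorems

We begin with the general equivalence.

**Theorem 3.1.** *If (1.6) holds, then for all $x\in X$ and all $w,y,z$,*

$$(-z,w)\in Dg(x,y)\quad\Longleftrightarrow\quad(z,y)\in Df(x,w),\ \ y\in\partial_wf(x,w).\tag{3.1}$$

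The geometric content of the theorem is a statement about moving cones, which we prove first.

**Lemma 3.2.** *Let $A:X\rightrightarrows\mathbb R^d$ be inner semicontinuous, with nonempty closed convex cones as values, and let $B(x)=A(x)^*$. Then for $a\ne0$,*

$$\big((x,a),(\zeta,b)\big)\in\Lambda(\operatorname{gph}A)\iff\big((x,b),(-\zeta,a)\big)\in\Lambda(\operatorname{gph}B).\tag{3.2}$$

**Proof.** Let $O$ be the complement of $\operatorname{gph}B$ in $X\times\mathbb R^d$. Given $(x_0,b_0)\in O$, choose $a_0\in A(x_0)$ with $\langle a_0,b_0\rangle<0$. By Michael's theorem [11], $A$ has a continuous selection $a(\cdot)$ with $a(x_0)=a_0$. Then $\langle a(x),b\rangle<0$ near $(x_0,b_0)$, so $O$ is open. A partition of unity combines these selections into a continuous map $s:O\to\mathbb R^d$ with

$$s(x,b)\in A(x),\qquad\langle s(x,b),b\rangle<0.$$

Put
$$E=\{(x,a,b)\mid a\in A(x)\},\qquad E'=E\cap\{\langle a,b\rangle<0\}.$$
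By (2.3), $\pi_1^{-1}K_{\operatorname{gph}A}\simeq K_E$. Applying $R\pi_{2*}$ to the triangle $R\Gamma_{\{\langle a,b\rangle\ge0\}}K_E\to K_E\to K_{E'}$ yields a distinguished triangle

$$(K_{\operatorname{gph}A})^\wedge\longrightarrow R\pi_{2*}K_E\longrightarrow R\pi_{2*}K_{E'}.$$

Let $U\subset X\times\mathbb R^d$ be open. The projection $E\cap\pi_2^{-1}(U)\to U$ is a homotopy equivalence, since $a$ can be moved along a segment to $0$. So is the projection $E'\cap\pi_2^{-1}(U)\to O\cap U$, since $a$ can be moved along a segment to $s(x,b)$. The natural morphisms

$$\mathbf k_{X\times\mathbb R^d}\to R\pi_{2*}K_E,\qquad K_O\to R\pi_{2*}K_{E'}$$

are therefore isomorphisms. By (S1), the microsupport of $(K_{\operatorname{gph}A})^\wedge$ has the same nonzero covectors as $\Lambda(O)$. By (S6), the left side of (3.2) is thus equivalent to $((x,b),(\zeta,-a))\in\Lambda(O)$. Proposition 2.2(a) converts this into the right side. □

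**Proof of Theorem 3.1.** Parametrize two open half-spaces of $\mathbb R^{m+2}$ by

$$a=s(-y,\beta,1),\quad s>0,\qquad\qquad b=t(w,1,\alpha),\quad t>0,$$

so that $\langle a,b\rangle=st(\alpha+\beta-\langle y,w\rangle)$. Let $A(x)$ be the closure of the set of such $a$ with $\beta\ge g(x,y)$. The set $\operatorname{epi}g(x,\cdot)$ is nonempty, closed and convex; it is the whole space when $f(x,\cdot)\equiv\infty$. By (1.6), $A$ satisfies the hypotheses of Lemma 3.2.

Over the first half-space, $\operatorname{gph}A$ is the inverse image of $\operatorname{epi}g$ under the submersion $\sigma(x,a)=(x,y,\beta)$. Over the second, (1.1) shows that $\operatorname{gph}B$ is the inverse image of $\operatorname{epi}f$ under the submersion $\sigma'(x,b)=(x,w,\alpha)$.

Fix real numbers $\alpha,\beta$ with $\alpha+\beta=\langle y,w\rangle$, and take $s=t=1$. Differentiation gives

$$\begin{aligned}
\nabla\sigma(x,a)^*(z,-w,1)&=(z,\,w,\,1,\,\langle y,w\rangle-\beta)=(z,b),\\
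\nabla\sigma'(x,b)^*(-z,-y,1)&=(-z,\,-y,\,\langle y,w\rangle-\alpha,\,1)=(-z,a).
\end{aligned}$$

Both transposed Jacobians are injective. Hence (S2), (2.3) and Lemma 3.2 yield

$$\big((x,y,\beta),(z,-w,1)\big)\in\Lambda(\operatorname{epi}g)\iff\big((x,w,\alpha),(-z,-y,1)\big)\in\Lambda(\operatorname{epi}f).\tag{3.3}$$

If the right side of (3.1) holds, we may take $\alpha=f(x,w)$ and $\beta=g(x,y)$ in (3.3), and the left side follows.

If the left side of (3.1) holds, take $\beta=g(x,y)$. Then $\alpha=\langle y,w\rangle-g(x,y)\le f(x,w)$. But (3.3) places $(x,w,\alpha)$ in the closed set $\operatorname{epi}f$, so $\alpha=f(x,w)$. This gives (1.2), and (3.3) gives $(z,y)\in Df(x,w)$. □

The proof allows $m=0$, in which case (1.6) is just lower semicontinuity of $f$. We record the result:

$$D(-h)(x)=-Dh(x)\quad\text{for every lsc }h\text{ with values in }(-\infty,\infty].\tag{3.4}$$

Condition (1.6) is usually easy to check on $f$.

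**Proposition 3.3.** *Condition (1.6) holds if every sequence $x^\nu\to x\in X$ has one of the following properties:*

(a) *$\limsup f(x^\nu,w^\nu)<\infty$ for some bounded sequence $w^\nu$;*

(b) *$f(x^\nu,u^\nu)/|u^\nu|\to\infty$ whenever $|u^\nu|\to\infty$.*

*In particular it holds when $f$ is epi-continuous. It holds on a neighborhood of $\bar x$ when $g$ is Lipschitz near some point $(\bar x,\bar y)$.*

**Proof.** If (1.6) fails, there are $x^\nu\to x$, a point $(y,\beta)\in\operatorname{epi}g(x,\cdot)$ and $\varepsilon>0$ such that $g(x^\nu,y')>\beta+\varepsilon$ whenever $|y'-y|\le\varepsilon$. Put
$$\varphi(x',w)=f(x',w)-\langle y,w\rangle+\beta,$$
so that $\varphi$ is lsc and $\varphi(x,\cdot)\ge0$.

If $\varphi(x^\nu,\cdot)\ge-\varepsilon-\varepsilon|\cdot|$, some affine function would lie between these two functions. Its slope $\eta$ would satisfy $|\eta|\le\varepsilon$ and $g(x^\nu,y+\eta)\le\beta+\varepsilon$, which is excluded. So there are points $u^\nu$ with
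$$\varphi(x^\nu,u^\nu)<-\varepsilon-\varepsilon|u^\nu|.$$
Lower semicontinuity forces $|u^\nu|\to\infty$, and this rules out (b).

Under (a), we have $\varphi(x^\nu,w^\nu)\le c$ for some $c\ge0$ and all large $\nu$. Fix $R>c/\varepsilon$ and let $\lambda^\nu=R/|u^\nu|$. The points $(1-\lambda^\nu)w^\nu+\lambda^\nu u^\nu$ are bounded, and by convexity $\varphi(x^\nu,\cdot)\le c-\varepsilon R<0$ there. A cluster point contradicts $\varphi(x,\cdot)\ge0$.

Epi-continuity gives (a) directly. In the Lipschitz case, (a) holds with $w^\nu\in\partial_yg(x^\nu,\bar y)$. □

We turn to basic subgradients.

**Theorem 3.4.** *Suppose that (1.6) holds, that $f$ is semialgebraic, and that each $f(x,\cdot)$ is strictly convex on its effective domain. Then*

$$(z,-w)\in\partial(-g)(x,y)\quad\Longleftrightarrow\quad(z,y)\in\partial f(x,w),\ \ y\in\partial_wf(x,w).\tag{3.5}$$

The obstacle to reversing (1.3) is that a subgradient inequality for $f$ has an error term in $w$, which need not be small compared with the change in $x$. The next lemma removes that term at a dense set of subgradients. Its use of generic smoothness of a conjugate to find an active manifold follows an idea of Bolte, Daniilidis and Lewis [12]; see also [13].

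**Lemma 3.5.** *Let $f$ be semialgebraic, and write $p=(x,w)$. If $\bar v\in\partial f(\bar p)$, there are triples $(p_0,v_0,f(p_0))$ arbitrarily close to $(\bar p,\bar v,f(\bar p))$ such that $v_0$ is a proximal subgradient at $p_0=(x_0,w_0)$ and, for every $\varepsilon>0$,*

$$\theta(p):=f(p)-f(p_0)-\langle v_0,p-p_0\rangle\ \ge\ -\varepsilon|x-x_0|\quad\text{for all }p\text{ near }p_0.\tag{3.6}$$

**Proof.** We may assume that $\bar v$ is a proximal subgradient and that $\bar p=0$. Choose $r>0$ and a closed ball $C$ about $0$ such that, with $\Psi=f+r|\cdot|^2+\delta_C$, the function $\Psi-\langle\bar v,\cdot\rangle$ has $0$ as its only minimizer.

The conjugate $\Psi^*$ in all variables is finite, convex and semialgebraic, so it is $\mathcal C^2$ on a dense open set. For $u$ in that set, $P(u)=\nabla\Psi^*(u)$ is the only minimizer of $\Psi-\langle u,\cdot\rangle$, and

$$\Psi(P(u))=\langle u,P(u)\rangle-\Psi^*(u).\tag{3.7}$$

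Let $\pi(x,w)=x$. On a smaller dense open set, $P$ and $\pi\circ P$ have locally constant rank. As $u\to\bar v$ in this set, $P(u)\to0$ and $\Psi(P(u))\to\Psi(0)$. It is therefore enough to treat
$$p_0=P(u_0)\in\operatorname{int}C,\qquad v_0=u_0-2rp_0,$$
with $u_0$ in this set. Clearly $v_0$ is a proximal subgradient at $p_0$. Convexity in $w$ then gives

$$\theta(x_0,\cdot)\ge0.\tag{3.8}$$

By the constant rank theorem, $P$ maps a neighborhood $U$ of $u_0$ submersively onto a $\mathcal C^1$ manifold $S$, and it has a local $\mathcal C^1$ right inverse $q\mapsto u(q)$ with $u(p_0)=u_0$. Since $\nabla P(u)$ is symmetric, its kernel is the normal space $N_q$ to $S$ at $q=P(u)$. The fiber $P^{-1}(q)\cap U$ is thus a closed submanifold of $U$ with constant tangent space $N_q$. Consequently there is $c>0$ such that, for $q\in S$ near $p_0$,
$$P(u(q)+\eta)=q\quad\text{whenever }\eta\in N_q,\ |\eta|\le c.$$
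The minimizing property of $q$ now gives $\Psi(q+e)\ge\Psi(q)+\langle u(q),e\rangle+c|e|$ for all $e\in N_q$. Since $u(q)-2rq\to v_0$ as $q\to p_0$, we obtain

$$\theta(q+e)\ge\theta(q)+\tfrac c2|e|\quad\text{for }q\in S\text{ near }p_0\text{ and small }e\in N_q.\tag{3.9}$$

By (3.7), $\Psi|_S$ is $\mathcal C^1$, and its differential at $q$ is the restriction of $u(q)$ to the tangent space. So $\theta|_S$ is $\mathcal C^1$ with zero differential at $p_0$. Moreover $\pi|_S$ has constant rank. Hence there is a constant $\kappa$ such that each $q\in S$ near $p_0$ admits $q'\in S$ with $\pi(q')=x_0$ and $|q-q'|\le\kappa|\pi(q)-x_0|$. Using (3.8), we get

$$\theta(q)\ge\theta(q')-\varepsilon|\pi(q)-x_0|\ge-\varepsilon|\pi(q)-x_0|\tag{3.10}$$

for $q\in S$ close enough to $p_0$.

Finally, write $p=q+e$, where $q$ is a nearest point of $S$, so that $e\in N_q$. Then $|\pi(q)-x_0|\le|x-x_0|+|e|$. For $\varepsilon\le c/2$, inequalities (3.9) and (3.10) give (3.6). □

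**Proof of Theorem 3.4.** One implication is Theorem 1.1. For the other, let the right side of (3.5) hold at $(\bar x,\bar w,\bar y,\bar z)$, and put $h=-g$.

Strict convexity gives $\partial_yg(\bar x,\bar y)=\{\bar w\}$, so $\bar y$ is interior to $\operatorname{dom}g(\bar x,\cdot)$ [14, Thm. 23.4]. Apply (1.6) at the vertices of a simplex in this domain having $\bar y$ in its interior. By convexity, $g$ is bounded above near $(\bar x,\bar y)$. Thus there are $\delta>0$ and $c$ with

$$f(x,w)-\langle y,w\rangle\ge\delta|w|-c\quad\text{for all }w\text{ and all }(x,y)\text{ near }(\bar x,\bar y).\tag{3.11}$$

Near $(\bar x,\bar y)$, therefore, $h$ is lsc and the infimum $h(x,y)=\inf_w\{f(x,w)-\langle y,w\rangle\}$ is attained whenever it is finite.

Take $p_0=(x_0,w_0)$ and $v_0=(z_0,y_0)$ from Lemma 3.5. Then $h(x_0,y_0)=f(p_0)-\langle y_0,w_0\rangle$ is as close to $h(\bar x,\bar y)$ as we wish. It suffices to show that $(z_0,-w_0)$ is a regular subgradient of $h$ at $(x_0,y_0)$.

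Otherwise there are $\varepsilon>0$ and $(x^\nu,y^\nu)\to(x_0,y_0)$ such that

$$h(x^\nu,y^\nu)-h(x_0,y_0)-\langle z_0,x^\nu-x_0\rangle+\langle w_0,y^\nu-y_0\rangle<-\varepsilon\big(|x^\nu-x_0|+|y^\nu-y_0|\big).\tag{3.12}$$

The minimizers $w^\nu$ defining $h(x^\nu,y^\nu)$ are bounded by (3.11). Every cluster point minimizes $f(x_0,\cdot)-\langle y_0,\cdot\rangle$, so $w^\nu\to w_0$ by strict convexity. The left side of (3.12) equals
$$\theta(x^\nu,w^\nu)-\langle y^\nu-y_0,w^\nu-w_0\rangle,$$
and (3.6) contradicts (3.12) for large $\nu$. □

Semialgebraicity was used only to make $\Psi^*$ generically $\mathcal C^2$, so definability in an o-minimal structure would serve equally well. We do not know whether the assumption can be dropped.

Both theorems give information when (1.6) fails. For fixed $\lambda,\rho>0$, add to $f$ the term $\frac\lambda2|w|^2$ and the indicator of $\{|w|\le\rho\}$. The new function is strictly convex in $w$ and satisfies Proposition 3.3(b). Where $|w|<\rho$, its subgradients are those of $f$ shifted by $(0,\lambda w)$.

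It remains to compare Theorem 3.1 with the convexified theory. We use quadratic regularization in $w$, a device familiar from the proofs of (1.5). For conjugate points $(x,w)$ and $(x,y)$, let $Z_\varepsilon$ be the set of $z'$ such that $(z',y')$ is a proximal subgradient of $f$ at $(x',w')$ for some $(x',w',y',f(x',w'))$ within $\varepsilon$ of $(x,w,y,f(x,w))$.

**Proposition 3.6.** *If $(z,y)\in Df(x,w)$ and $y\in\partial_wf(x,w)$, then $z\in\operatorname{cl}\operatorname{con}Z_\varepsilon$ for every $\varepsilon>0$. If (1.4) also holds, then*
$$z\in\operatorname{con}\{z'\mid(z',y)\in\partial f(x,w)\}.$$

**Proof.** Normalize so that $w=y=0$ and $f(x,0)=0$. Then $f(x,\cdot)\ge0$. The function

$$h(x',y')=\min_{|w'|\le1}\big\{f(x',w')+\tfrac12|w'|^2-\langle y',w'\rangle\big\}$$

is lsc, and $h(x,0)=0$. Theorem 3.1, applied to the regularized function above with $\lambda=\rho=1$, together with (3.4) gives $(z,0)\in Dh(x,0)$.

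Let $(x',y',h(x',y'))\to(x,0,0)$. Any cluster point $\hat w$ of the minimizers $w'$ satisfies $f(x,\hat w)+\frac12|\hat w|^2\le0$. Hence $w'\to0$ and $f(x',w')\to0$. If $(z',v')$ is a proximal subgradient of $h$ at such a point $(x',y')$, then

$$f(x'',w'')+\tfrac12|w''|^2-\langle y',w''\rangle\ge h(x',y')+\langle z',x''-x'\rangle-r|x''-x'|^2$$

for some $r$ and all $(x'',w'')$ near $(x',w')$, with equality at $(x',w')$. So $(z',y'-w')$ is a proximal subgradient of $f$ there. Proposition 2.1(c) gives the first assertion.

Under (1.4), $Z_\varepsilon$ is bounded for small $\varepsilon$, and $\bigcap_\varepsilon\operatorname{cl}Z_\varepsilon=\{z'\mid(z',y)\in\partial f(x,w)\}$. The second assertion follows because convex hulls commute with decreasing intersections of compact sets. □

**Derivation of Theorem 1.2.** When $f$ is epi-continuous, so is $g$ [5, Thm. 11.34]. In particular both functions are lsc. Passing to the limit in (1.2) along proximal subgradients shows that both sets in (1.5) are empty unless $(x,w)$ and $(x,y)$ are conjugate.

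Suppose they are conjugate. Define $Z'_\varepsilon$ from $g$ as $Z_\varepsilon$ was defined from $f$, but with the sign of $z'$ reversed. Proximal subgradients belong to $D$. So Theorem 3.1 and Proposition 3.6, applied to both $f$ and $g$ at nearby points, give for each $\varepsilon>0$ a $\delta>0$ with

$$Z'_\delta\subset\operatorname{cl}\operatorname{con}Z_\varepsilon,\qquad Z_\delta\subset\operatorname{cl}\operatorname{con}Z'_\varepsilon.$$

By (1.4) and the first inclusion, both families are eventually bounded. Letting $\varepsilon\searrow0$ gives (1.5). □

For regular functions, $Df$ can be removed from (3.1).

**Corollary 3.7.** *Assume (1.6), and suppose that $f$ is subdifferentially regular at $(x,w)$ and satisfies (1.4) there. Then*

$$(-z,w)\in Dg(x,y)\quad\Longleftrightarrow\quad(z,y)\in\partial f(x,w),\ \ y\in\partial_wf(x,w).$$

**Proof.** The set $\partial f(x,w)$ is convex and contained in $Df(x,w)$. Apply Theorem 3.1 and Proposition 3.6. □

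When $g$ is Lipschitz, homology can be eliminated from the statement altogether, in the spirit of Warga's derivate containers [15].

**Corollary 3.8.** *Let $g$ be Lipschitz near $(x,y)$, and consider the conditions:*

(a) *$(z,y)\in\partial f(x,w)$ and $y\in\partial_wf(x,w)$;*

(b) *for every sequence of $\mathcal C^1$ functions $g^\nu$ converging uniformly to $g$ near $(x,y)$, there are points $(x^\nu,y^\nu)\to(x,y)$ with $\nabla g^\nu(x^\nu,y^\nu)\to(-z,w)$.*

*Then* (a) *implies* (b). *The two are equivalent if $f$ is subdifferentially regular at $(x,w)$.*

**Proof.** The implication follows from Theorem 3.1 and Propositions 2.1(c), 2.2(b) and 3.3.

For the converse, let $\kappa$ be the Lipschitz constant, and let $g_\lambda$ be the partial conjugate of $f+\frac\lambda2|w|^2$. Near $(x,y)$ the supremum defining $g$ is attained at points of norm at most $\kappa$. Hence the unique maximizer $w_\lambda(x',y')$ for $g_\lambda$ also has norm at most $\kappa$, and $g-\lambda\kappa^2/2\le g_\lambda\le g$. The inf-convolution formula
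$$g_\lambda(x',y')=\min_{|\eta|\le\lambda\kappa}\big\{g(x',y'-\eta)+|\eta|^2/(2\lambda)\big\}$$
shows that, for small $\lambda$, $g_\lambda$ is $\kappa$-Lipschitz on a fixed neighborhood. Uniqueness of the maximizer then makes $w_\lambda$ continuous. At a point of differentiability, $\nabla g_\lambda(x',y')=(-z',w')$ with $w'=w_\lambda(x',y')$. As in the proof of Proposition 3.6, $(z',y'-\lambda w')$ is a regular subgradient of $f$ at $(x',w')$.

Let $\lambda=1/\nu$, and obtain $g^\nu$ by mollifying $g_\lambda$ over balls of radius at most $\lambda$ on which $w_\lambda$ varies by at most $\lambda$. The gradients in (b) are then averages of pairs $(-z',w')$ with $|z'|\le\kappa$ and with $(x',y',w')\to(x,y,w)$ uniformly. Also
$$f(x',w')\to\langle y,w\rangle-g(x,y)\le f(x,w),$$
and equality holds by lower semicontinuity. Thus (1.2) holds and $z\in\operatorname{con}\{z'\mid(z',y)\in\partial f(x,w)\}$. Regularity removes the convex hull. □

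## 4. Application to Lagrange Multipliers

Consider the problem of minimizing $f(x,\bar w)$ over $x\in X$, with Lagrangian
$$l(x,y)=\langle\bar w,y\rangle-g(x,y).$$
Let $\bar x$ be a local minimizer with finite value, and suppose that $(0,y)\in\partial^\infty f(\bar x,\bar w)$ only for $y=0$. By [1, Thm. 4.1] there is a multiplier $\bar y$, meaning that

$$(0,\bar y)\in\partial f(\bar x,\bar w).\tag{4.1}$$

In [1, Thm. 4.2] this rule was transferred to $l$ for composite $f$. With $D$ it becomes a stationarity condition on $l$ that needs no composite structure.

**Theorem 4.1.** *Let $f$ be epi-continuous. Then (4.1) implies*

$$(0,0)\in Dl(\bar x,\bar y).\tag{4.2}$$

*If $f$ is subdifferentially regular at $(\bar x,\bar w)$ and satisfies (1.4) there, then (4.1) and (4.2) have the same solutions $\bar y$.*

**Proof.** Since $g$ is lsc and nowhere $-\infty$, (3.4) and Proposition 2.1(a) turn (4.2) into $(0,\bar w)\in Dg(\bar x,\bar y)$. As noted in the derivation of Theorem 1.2, (4.1) entails $\bar y\in\partial_wf(\bar x,\bar w)$. Now use Theorem 3.1 and Corollary 3.7. □

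## 5. Application to Hamiltonian Conditions

Let $L(t,x,v)$ take values in $(-\infty,\infty]$ and be lsc in $(x,v)$ and convex in $v$. Let $H(t,x,p)$ be its conjugate in $v$. Subgradients are taken with $t$ fixed. The next theorem compares conditions on a given pair of absolutely continuous arcs $x(\cdot)$ and $p(\cdot)$. It does not assert that the unconvexified conditions are necessary for optimality.

**Theorem 5.1.** *Suppose that, for almost every $t$, $H(t,\cdot,\cdot)$ satisfies (1.6) on a neighborhood of $x(t)$. Then the conditions*

$$(-\dot p,\dot x)\in DH(t,x,p)\quad\text{a.e.},\tag{5.1}$$

$$(\dot p,p)\in DL(t,x,\dot x),\quad p\in\partial_vL(t,x,\dot x)\quad\text{a.e.}\tag{5.2}$$

*are equivalent. They are implied by the sharp Euler–Lagrange condition*

$$(\dot p,p)\in\partial L(t,x,\dot x),\quad p\in\partial_vL(t,x,\dot x)\quad\text{a.e.},\tag{5.3}$$

*and are equivalent to it if $L(t,\cdot,\cdot)$ is subdifferentially regular and satisfies (1.4) along the arc. If instead each $L(t,\cdot,\cdot)$ is semialgebraic and strictly convex in $v$, then (5.3) is equivalent to*

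$$(\dot p,-\dot x)\in\partial(-H)(t,x,p)\quad\text{a.e.}$$

**Proof.** For each $t$, apply Theorem 3.1, Proposition 2.1(c), Corollary 3.7 and Theorem 3.4. □

We close with three examples, written in the notation $f,g$.

**Example 5.2.** On $\mathbb R\times\mathbb R$, let $f(x,w)=|x|w^2$ for $|w|\le1$, and $f(x,w)=\infty$ otherwise. Then

$$g(x,y)=\begin{cases}y^2/(4|x|)&\text{if }|y|<2|x|,\\ |y|-|x|&\text{otherwise.}\end{cases}$$

For $|w|\le1$ one has $(z,0)\in\partial f(0,w)$ exactly when $|z|\le w^2$. By Corollary 3.7,

$$Dg(0,0)=T:=\{(\zeta,w)\mid|\zeta|\le w^2,\ |w|\le1\}.$$

Direct calculation shows that $\partial g(0,0)$ consists of the two arcs $\zeta=\pm w^2$, $|w|\le1$. The set $-\partial(-g)(0,0)$ is the boundary of $T$, and $\overline\partial g(0,0)$ is the square $[-1,1]^2$. None of these equals $T$. In particular, strict convexity cannot be omitted from Theorem 3.4.

Now let $\tilde f(x_1,x_2,w)=g(x_1,x_2)+\frac12w^2$. By (S2) and Proposition 2.1(a), $D\tilde f(0)=T\times\{0\}$. For this function Theorem 3.1 matches two copies of the nonconvex set $T$, whereas (1.5) sees only the square.

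**Example 5.3.** Let $f(x,w)=|x|^{1/2}+\frac12w^2$, so that $g(x,y)=-|x|^{1/2}+\frac12y^2$. The function $f$ is epi-continuous, but $\partial f(0,0)=\mathbb R\times\{0\}$ while $\partial g(0,0)=\emptyset$. Thus (1.5) fails without (1.4). Theorem 3.1 still applies and gives $Dg(0,0)=\mathbb R\times\{0\}$.

**Example 5.4.** Let $f(0,0)=0$, let $f(x,1/x)=-1/x^2$ for $x>0$, and let $f=\infty$ elsewhere. This function is lsc, semialgebraic and trivially strictly convex in $w$. The origin is isolated in its domain, so the right sides of (3.1) and (3.5) hold at $x=w=y=0$ for every $z$. Here

$$g(x,y)=\begin{cases}-\infty&\text{if }x<0,\\0&\text{if }x=0,\\y/x+1/x^2&\text{if }x>0.\end{cases}$$

Near the origin, $\operatorname{epi}g=\{x<0\}\cup\{x=0,\ \beta\ge0\}$. Proposition 2.1(b) applies to every direction $d$ with negative first component, and so $Dg(0,0)=\emptyset$. Also $\partial(-g)(0,0)=\emptyset$, because $-g$ is not lsc at the origin. Hence (1.6) cannot be omitted from Theorem 3.1 or from Theorem 3.4.
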